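# Offline Reinforcement Learning with Generalized Linear Models under Partial Coverage is Possible Exactly for Bellman-Convex Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Wang and Wang (2022) proved instance-dependent guarantees for offline reinforcement learning with differentiable function classes, with *generalized linear models* (GLMs) as the main nonlinear example. They assume uniform data coverage and completeness for the backups of all bounded functions. We determine, link by link, when these assumptions can be weakened together to coverage of the optimal policies and ordinary Bellman completeness. Learning is possible if and only if the link $\sigma$ is affine, or $\sigma''>0$ and $\sigma'^2/\sigma''$ is a concave nondecreasing function of $\sigma$. Among links defined on the whole real line, only the affine and exponential ones qualify. For every link that fails the criterion, including the logistic, probit and softplus links, there is a fixed class with horizon four on which no sample size suffices. For analytic links this failure requires an infinite state space: on finite state spaces we prove a $\widetilde O(K^{-1/2})$ guarantee from $K$ episodes, with no dependence on the number of states.

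## 1 Introduction

*Offline reinforcement learning* seeks a good policy from logged episodes. Guarantees with function approximation need a *completeness* assumption, which puts Bellman backups in the function class, and a *coverage* assumption, which says where the data are informative.

Yin et al. (2022) gave guarantees for differentiable classes in terms of the Fisher information along the optimal policy. Their class must contain the backup of every bounded function, and their data must identify every parameter. They leave open how to relax this *uniform coverage* condition.

Either assumption can be relaxed alone. With their strong completeness, the method of Xie et al. (2021) needs only single-policy coverage. With uniform coverage, fitted Q-iteration needs only ordinary Bellman completeness, because its regression errors (Chen and Jiang, 2019) become sup-norm errors. We ask when both can be relaxed, and answer the question for their main nonlinear example.

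**Definition 1.1 (Generalized linear class).** A *link* is a $C^2$ bijection $\sigma:I\to J$ between open intervals, with $\sigma'>0$. A GLM class consists, for each step $h$, of
$$
\mathcal F_h=\{f_h(\theta)=\sigma(z_h(\theta)):\theta\in\Theta_h\},\qquad z_h(\theta)(s,a)=b_h(s,a)+\langle\theta,\phi_h(s,a)\rangle .
$$
The offsets $b_h$ and features $\phi_h$ are known. The set $\Theta_h\subset\mathbb R^{d_h}$, $d_h\le d$, is compact and convex with nonempty interior. All the functions $z_h(\theta)$, $\theta\in\Theta_h$, take values in one nondegenerate compact interval $I_0\subset I$.

Up to normalization, this is Example 2.5 of Yin et al. with convex parameter sets. An offset is a coordinate of $\theta$ held fixed at one.

**Definition 1.2 (Bellman-convex link).** A link is *Bellman-convex* if it is affine, or if $\sigma''>0$ on $I$ and
$$
\psi:=\frac{\sigma'^2}{\sigma''}\circ\sigma^{-1}
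$$
is concave and nondecreasing on $J$.

The name reflects Lemma C.1: for these links, the backup $X\mapsto\sigma^{-1}(r+\mathbb E\sigma(X))$ is convex whenever $r\ge0$.

### 1.1 Related works

**Offline RL with nonlinear function approximation.** Di et al. (2024) improved the dimension factor of Yin et al. from $d$ to $\sqrt d$, keeping strong completeness and a uniform coverage condition. Zhang et al. (2025) treat generalized linear rewards with linear transitions. Online, Bellman-complete GLMs are learnable for every link (Jin et al., 2021).

**Ordinary completeness with partial coverage.** Two works are closest to ours. Golowich and Moitra (2024) proved that linear Bellman-complete classes are learnable under single-policy coverage, and that completeness error $\epsilon$ costs order $\sqrt\epsilon$. Liu, Snyder and Wei (2026) proved that general classes are not learnable, using a specially built class of four functions. Neither result decides the question for a nonlinear link. In particular, a hard finite class cannot simply be enlarged to a GLM class, because completeness must then hold for every added function.

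**Techniques.** We use the following earlier ideas.

- Differentiating the completeness identity is due to Golowich and Moitra.
- Pessimism over a set of critics follows Xie et al. (2021) and Zanette et al. (2021). Testing projected residuals follows Zanette and Wainwright (2022).
- The first two steps of our hard instance adapt the hidden partitions of Foster et al. (2022) and Liu et al. From the latter we also take the undetectable reward advantage that selects a safe branch.
- Building a convex function from a continuum of options is classical in finance (Breeden and Litzenberger, 1978).
- For $r=0$, the convexity criterion is that of Hardy, Littlewood and Pólya (1952, §3.16) for quasi-arithmetic means.

### 1.2 Our contribution

We prove that Bellman-convexity is necessary and sufficient for learning (Theorem 3.1). Necessity comes from a lower bound that applies to each of the other links (Theorem 3.2). Sufficiency comes from an instance-dependent bound with multiplier $\sqrt d$ and no uniform coverage (Theorem 4.1).

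The same bound holds for all analytic links on finite state spaces. Thus the common convention of a "finite but arbitrarily large" state space changes which problems are learnable.

| Link | $\psi(y)$ | Learnable on arbitrary state spaces | Learnable on finite state spaces, uniformly in size |
|---|---|---|---|
| affine | not needed | yes | yes |
| $e^z$ | $y$ | yes | yes |
| $z^k$ on $z>0$, with $k>1$ | $ky/(k-1)$ | yes | yes |
| $-1/z$ on $z<0$ | $y/2$ | yes | yes |
| softplus $\log(1+e^z)$ | $e^y-1$ | **no** | yes |
| logistic, probit, tanh | $\sigma''<0$ somewhere | **no** | yes |

*Table 1. Learnability under ordinary Bellman completeness and coverage of the optimal policies. Linear classes were first treated by Golowich and Moitra (2024).*

## 2 Preliminaries

**Episodic Markov decision process.** An MDP has horizon $H$, a measurable state space, a fixed initial state $s_1$, and at most $A$ actions at each state. Its transition kernels are $P_h$ and its mean rewards are $r_h$. Realized rewards lie in $[0,R]$ for $h<H$. The last reward lies in $[-R,R]$, so that links with negative values are included.

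Policies are Markov and may be randomized. We use the usual $Q^\pi_h,Q_h^\star,V^\star_h$, values $v^\pi,v^\star$, and state-action occupancies $d_h^\pi$. The set of optimal policies is $\Pi^\star$. The Bellman operators are
$$
\mathcal T_hq=r_h+P_h\max_a q(\cdot,a),\qquad \mathcal T^\pi_hq=r_h+P_h\,q(\cdot,\pi_{h+1}(\cdot)).
$$

**Offline reinforcement learning.** The learner knows the class and $R$. It receives $K$ independent episodes $\{(s_h^k,a_h^k,r_h^k)\}$ from an unknown behavior policy $\mu$. It may use internal randomness, and it outputs a policy $\widehat\pi$. An *instance* is an MDP together with $\mu$.

### 2.1 Assumptions

**Assumption 2.1 (Bellman completeness).** $r_H\in\mathcal F_H$, and $\mathcal T_hf\in\mathcal F_h$ for all $h<H$ and $f\in\mathcal F_{h+1}$.

This gives $Q_h^\star=f_h(\theta_h^\star)$ for some $\theta_h^\star\in\Theta_h$. Since $\inf r_H\le Q_h^\pi\le Q_h^\star$, every $Q_h^\pi$ takes values in $\sigma(I_0)$.

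**Assumption 2.2 (Optimal-policy coverage).** $C^\star:=\sup_{\pi\in\Pi^\star}\max_h\|d_h^\pi/d_h^\mu\|_\infty<\infty$.

When the optimal policy is unique, this is the usual single-policy concentrability. For comparison, uniform coverage with constant $\kappa$ requires, for all $h,\theta,\theta'$,
$$
\mathbb E_\mu(f_h(\theta)-f_h(\theta'))^2\ge\kappa\|\theta-\theta'\|_2^2,\qquad \mathbb E_\mu[\nabla f_h(\theta)\nabla f_h(\theta)^\top]\succ\kappa \,\mathrm{Id}.
$$

A link is *learnable* if the following holds for every GLM class with that link and every $R,C<\infty$. Some algorithm has expected suboptimality tending to zero as $K\to\infty$, uniformly over the instances that satisfy Assumption 2.1 and $C^\star\le C$.

**Notation.** Put $\underline\sigma=\min_{I_0}\sigma'$, $\bar\sigma=\max_{I_0}\sigma'$ and $\bar\sigma_2=\max_{I_0}|\sigma''|$. The symbol $\lesssim$ hides factors polynomial in $R$, $|I_0|$, $\max_{I_0}|\sigma|$, $\bar\sigma$, $\bar\sigma_2$ and $1/\underline\sigma$.

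## 3 Learning is Possible Exactly for Bellman-Convex Links

**Theorem 3.1 (Classification).** A link is learnable if and only if it is Bellman-convex.

Sufficiency follows from Theorem 4.1. Necessity follows from the next result.

**Theorem 3.2 (Lower bound).** Suppose $\sigma$ is not Bellman-convex. There are constants $c_\sigma,R>0$ and one GLM class with link $\sigma$, $H=4$, $A=2$ and $d=2$ with the following property. For every $K$ and every algorithm, some instance satisfying Assumption 2.1 and $C^\star\le4$ has
$$
\mathbb E[v^\star-v^{\widehat\pi}]\ge c_\sigma .
$$

**Corollary 3.3 (Links on the real line).** A link with $I=\mathbb R$ is learnable if and only if it is affine or has the form $a+be^{cz}$ with $b,c>0$.

**Corollary 3.4 (Weak coverage and misspecification).** Suppose $\sigma$ is not Bellman-convex. There are $c,c'>0$, depending only on $\sigma$, such that for every $K$ the minimax expected suboptimality over instances with $C^\star\le4$ is at least $c$ in each of these settings:

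1. The class is that of Theorem 3.2, Assumption 2.1 holds, and uniform coverage holds with $\kappa=c'/K$.
2. For any prescribed $\epsilon>0$, the class is a suitable GLM class on a finite state space, and Assumption 2.1 holds up to sup-norm error $\epsilon$.

**Comparing to Yin et al. (2022).** In Theorem 3.2, the gradient features of the optimal policies are fully covered at steps 1 and 2 and vanish at steps 3 and 4. The Fisher information term is therefore of order $K^{-1/2}$, while the error is constant. Under ordinary completeness, their GLM bound has no version with a vanishing remainder free of $\kappa$. By Corollary 3.4, order $1/\kappa$ episodes are needed.

**Comparing to Liu et al. (2026).** Their lower bound for trajectory data is capped by a term of order $2^H$. Ours holds for every $K$ at $H=4$, for a prescribed link and a convex parameter set. It uses the fact that the unknown behavior policy may vary with the instance.

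**Rewards versus costs.** If intermediate rewards may be negative, the number $r_0$ in Lemma A.1 may have either sign. The lower bound then applies whenever $\sigma''>0$ and $\psi$ is not constant. So the exponential link is learnable with rewards and is not learnable with costs.

### 3.1 Sketch of the lower bound

If the backup is not convex, some next-state distribution has a backup that is strictly concave in $\theta$ on the scale of the linear predictor. We add states that offer a choice between a known payoff and a payoff depending on $\theta$. The maximum over actions contributes convexity. With a continuum of known payoffs, we tune this convexity to cancel the concavity exactly, so completeness holds for every $\theta$.

A policy collects the value of these choices only if it knows $\theta$. We then build a *safe* branch and a *risky* branch whose backups agree on the entire class. Acting optimally requires knowledge of $\theta$ only on the risky branch. The data visit only the safe branch and do not reveal how to avoid the risky one. Appendices A and B give the full proof.

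## 4 Learning via Pessimistic Evaluation of Greedy Policies

One algorithm handles two cases:

- **(C)** The link is Bellman-convex and the state space is arbitrary.
- **(F)** The link is real-analytic and the state space is finite.

In case (C), let $\rho=1$ if $\sigma'\circ\sigma^{-1}$ is concave and $\rho=\bar\sigma/\underline\sigma$ otherwise. Put $\Lambda=\sum_{j=0}^{H-1}\rho^j$. By Lemma E.2, $\Lambda=H$ whenever $I$ is unbounded above. In case (F), put $\Lambda=1$. In both cases let $M=|I_0|\Lambda$.

**Critics.** For $\theta=(\theta_1,\dots,\theta_H)$, let $\pi^\theta$ be greedy with respect to $f_h(\theta_h)$, with ties broken in a fixed order. A *critic* for $\theta$ is a sequence $q_h\in\mathcal Q_h(\theta)$, with $q_{H+1}=0$. In case (C), the critics are tangent to the class:
$$
\mathcal Q_h(\theta)=\big\{f_h(\theta_h)+\sigma'(z_h(\theta_h))\langle u,\phi_h\rangle:\ \|\langle u,\phi_h\rangle\|_\infty\le M\big\}.
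$$
In case (F), $\mathcal Q_h(\theta)=\{\sigma(z_h(w)):w\in W_h\}$, where
$$
W_h=\{w\in\mathbb R^{d_h}:\ \min I_0\le z_h(w)\le z_h(\theta')\text{ pointwise, for some }\theta'\in\Theta_h\}.
$$
In both cases $f(\theta)=(f_h(\theta_h))_h$ is a critic for $\theta$.

**Residual test.** Let $\mathrm{Proj}_h$ be the orthogonal projection of $\mathbb R^K$ onto $\{(\langle v,\phi_h(s_h^k,a_h^k)\rangle)_k:v\in\mathbb R^{d_h}\}$. Define
$$
\mathcal E_h(q,\theta)=\Big\|\mathrm{Proj}_h\Big(q_h(s_h^k,a_h^k)-r_h^k-q_{h+1}\big(s_{h+1}^k,\pi^\theta_{h+1}(s_{h+1}^k)\big)\Big)_{k\le K}\Big\|_2 .
$$
Let $\iota=\log(2KAH/\delta)$. Take $\beta_0\lesssim\Lambda\sqrt{d\iota}$ from Lemma E.1, and set $\beta=(2+6\bar\sigma_2M/\underline\sigma)\beta_0$.

> **Algorithm 1: Pessimistic selection of a greedy policy**
>
> 1. Draw an infinite i.i.d. sequence $\Xi$ of uniform points of $\Theta_1\times\dots\times\Theta_H$.
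> 2. Let $\Xi_0$ consist of the $\theta\in\Xi$ with $\mathcal E_h(f(\theta),\theta)\le2\beta_0$ for all $h$.
> 3. For $\theta\in\Xi_0$, let $\mathrm{LCB}(\theta)$ be the infimum of $q_1(s_1,\pi_1^\theta(s_1))$ over the critics with $\mathcal E_h(q,\theta)\le\beta$ for all $h$.
> 4. Output $\pi^\theta$ for some $\theta\in\Xi_0$ that maximizes $\mathrm{LCB}$ to within $1/K$. If $\Xi_0$ is empty, output any policy.

The random sequence serves only to avoid an unknown null set of parameters. To state the guarantee, let $\Sigma_h=\sum_k\phi_h(s_h^k,a_h^k)\phi_h(s_h^k,a_h^k)^\top$ and define the leverage
$$
\ell_h(s,a)=\phi^\top(\Sigma_h+\phi\phi^\top)^\dagger\phi\in[0,1],\qquad \phi=\phi_h(s,a).
$$

**Theorem 4.1.** Suppose Assumption 2.1 holds, together with (C) or (F). For every $K$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$
v^\star-v^{\widehat\pi}\lesssim\Lambda^2\sqrt{d\iota}\,\sup_{\pi\in\Pi^\star}\sum_{h=1}^H\mathbb E_\pi\Big[\sqrt{\ell_h(s_h,a_h)}\Big]+\frac1K .
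$$
If Assumption 2.2 also holds and $\delta=1/K$, then
$$
\mathbb E[v^\star-v^{\widehat\pi}]\lesssim\Lambda^2Hd\sqrt{C^\star\iota/K}.
$$

**Instance-dependent learning.** If $\Sigma_h$ is invertible, then $\ell_h\le\phi_h^\top\Sigma_h^{-1}\phi_h$. Since $\nabla f_h=\sigma'(z_h)\phi_h$, this is the unregularized Fisher quantity of Yin et al., up to link constants. The bound involves no uniform coverage constant, burn-in, action gap or number of states.

**Finite versus continuous state spaces.** For the logistic link, case (F) gives one bound for all finite state spaces, while Theorem 3.2 rules out any vanishing bound on a continuous one. Discretization does not connect the two. It introduces a completeness error, and by Corollary 3.4 an arbitrarily small error already costs a constant. For linear classes the cost is only of order $\sqrt\epsilon$.

## 5 Conclusion, Limitation and Future Directions

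For GLMs, the two strong assumptions of Yin et al. can be relaxed together exactly when the link is Bellman-convex. On finite state spaces they can be relaxed for every analytic link.

Algorithm 1 is information-theoretic and uses finitely many actions. When optimal policies tie, its guarantee is governed by the least covered one. For linear classes, Golowich and Moitra obtain a polynomial-time algorithm that competes with every covered policy. Our factor $\Lambda$ can be exponential in $H$ when $I$ is bounded above.

The lower bound uses offsets and an unknown behavior policy. We leave open the classification for offset-free classes whose parameter set is a ball around the origin, and for non-analytic links on finite state spaces.

# Appendix

## A Basic constructions

Throughout Appendices A and B, $\sigma$ is not Bellman-convex.

**Lemma A.1.** There are $x_0,x_1,x_2\in I$, $0<p_0<p<1$, $r_0>0$, $\gamma\in\mathbb R$ and $\lambda\ge0$ such that
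$$r_0+p\,\sigma(x_1)+(1-p)\sigma(x_2)=\sigma(x_0),\tag{1}$$
$$p_0\sigma'(x_1)+(1-p)\gamma\sigma'(x_2)=\lambda\sigma'(x_0),\tag{2}$$
$$p_0\sigma''(x_1)+(1-p)\gamma^2\sigma''(x_2)<\lambda^2\sigma''(x_0).\tag{3}$$
Moreover, either $\lambda=0$ or $\sigma''(x_0)>0$.

*Proof.* In each case below, (1) defines $x_0$ and (2) defines $\lambda$.

*Case 1: $\sigma''(x)<0$ for some $x$.* Take $x_1=x_2=x$, $p=1/2$, $p_0=1/4$, $\gamma=-1/2$ and $r_0$ small. Then $\lambda=0$, and the left side of (3) is negative.

*Case 2: $\sigma''\ge0$ everywhere and $\sigma''(x_1)=0$ for some $x_1$.* Since $\sigma$ is not affine, $\sigma''(x_2)>0$ for some $x_2$. Take $p$ and $r_0$ so small that $\sigma''(x_0)>0$. Put $p_0=p/2$ and $\gamma=0$. Then $\lambda>0$, and the left side of (3) is zero.

*Case 3: $\sigma''>0$ everywhere.* The continuous function $\psi$ fails to be concave or fails to be nondecreasing. Hence there are $y_1,y_2\in J$, $p\in(0,1)$ and $r_0>0$ such that $y_0=r_0+py_1+(1-p)y_2\in J$ and
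$$\psi(y_0)<\bar\psi:=p\psi(y_1)+(1-p)\psi(y_2).$$
If concavity fails, take $r_0$ small. If monotonicity fails, take $y_1=y_2$.

Put $x_i=\sigma^{-1}(y_i)$, $\Gamma=\sigma'/\sigma''$ and $\gamma=\Gamma(x_2)/\Gamma(x_1)$. At $p_0=p$, the left side of (2) is $\bar\psi/\Gamma(x_1)$, so (3) reads
$$\frac{\bar\psi}{\Gamma(x_1)^2}<\frac{\bar\psi^2}{\Gamma(x_1)^2\psi(y_0)}.$$
This holds, and by continuity (3) still holds for $p_0$ slightly below $p$. Here $\lambda>0$. ∎

**Lemma A.2 (Two exact identities).** There is $\alpha>0$ such that the following hold for all sufficiently small $\eta>0$. Put $\bar u=(2\lambda+1)\eta$.

(a) For each $|\tau|\le\eta$ there are a number $r(\tau)>0$ and a measure $\nu_\tau$ on $[-\eta,\eta]$, of mass $p$ and at least $\alpha$ times Lebesgue measure, such that for all $|\theta|\le\eta$,
$$
r(\tau)+\int\sigma(x_1+\max\{\theta,u\})\,\nu_\tau(du)+(1-p)\sigma(x_2+\gamma\theta)=\sigma(x_0+\lambda(\theta-\tau)).\tag{4}
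$$

(b) There are $r_\circ>0$ and a probability measure $\nu$ on $(0,\bar u]$ such that for all $|t|\le2\lambda\eta$,
$$
G(t):=\frac12\sum_{e=\pm1}\int\sigma(x_0+\max\{et,u\})\,\nu(du)=r_\circ+\frac12\sum_{e=\pm1}\sigma(x_0+et).\tag{5}
$$

*Proof.* (a) Define
$$
F_\tau(\theta)=\frac{\lambda\sigma'(x_0+\lambda(\theta-\tau))-(1-p)\gamma\sigma'(x_2+\gamma\theta)}{\sigma'(x_1+\theta)}.
$$
By (2), $F_0(0)=p_0$. By (3),
$$
2\alpha:=F_0'(0)=\frac{\lambda^2\sigma''(x_0)-(1-p)\gamma^2\sigma''(x_2)-p_0\sigma''(x_1)}{\sigma'(x_1)}>0.
$$
For small $\eta$, continuity gives $0<F_\tau(\theta)<p$ and $F_\tau'(\theta)\ge\alpha$ whenever $|\theta|,|\tau|\le\eta$. Let $\nu_\tau$ have density $F'_\tau$ on $(-\eta,\eta)$, an atom of mass $F_\tau(-\eta)$ at $-\eta$, and an atom of mass $p-F_\tau(\eta)$ at $\eta$.

On $(-\eta,\eta)$, the integral in (4) has derivative
$$\sigma'(x_1+\theta)\,\nu_\tau([-\eta,\theta])=\sigma'(x_1+\theta)F_\tau(\theta).$$
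The two sides of (4) therefore have the same derivative, so (4) holds for a constant $r(\tau)$. Evaluating at $\theta=0$ and using (1) gives $r(\tau)=r_0+O(\eta)>0$.

(b) For $0\le t\le2\lambda\eta$, set
$$\nu((0,t])=1-\sigma'(x_0-t)/\sigma'(x_0+t),$$
and put the remaining mass at $\bar u$. If $\lambda=0$, this is a point mass at $\bar u$. If $\lambda>0$, then $\sigma''>0$ near $x_0$, so the displayed function is continuous, increasing and less than one.

Both sides of (5) are even in $t$. For $0<t<2\lambda\eta$, both have derivative $\frac12(\sigma'(x_0+t)-\sigma'(x_0-t))$. Thus (5) holds with $r_\circ=G(0)-\sigma(x_0)>0$. ∎

## B Proof of Theorem 3.2 and Corollary 3.4

### B.1 The instances

Fix $\eta$ so small that Lemma A.2 applies and all the predictors below lie in a compact interval $I_0\subset I$. The parameter sets are
$$
\Theta_1=[x_0,x_0+2\bar u]^2,\quad\Theta_2=[x_0,x_0+\bar u],\quad\Theta_3=[-2\lambda\eta,2\lambda\eta],\quad\Theta_4=[-\eta,\eta].
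$$
If $\lambda=0$, step 3 has no free parameter, that is, $d_3=0$.

Put $N=8K^2$, $\Delta=1/(16K)$ and $\bar r=\sigma(x_0+2\bar u)-\sigma(x_0+\bar u)$. An instance is indexed by
$$j^\star\in\{1,2\},\qquad \xi\in\{1,2\}^N,\qquad \tau\in\{-\eta/2,\eta/2\}.$$
Write $\bar j=3-j^\star$, and set $\xi_i=1$ for $i>N$.

The states at step 2 are the pairs $(j,i)\in\{1,2\}\times\mathbb N$, and each has actions $1$ and $2$. Call action $a$ at $(j,i)$ *safe* if $j=j^\star$ or $a=\xi_i$, and *risky* otherwise. The learner is not told which is which. Below, $e\in\{\pm1\}$. Safe states have $u\in(0,\bar u]$, and Option states have $u\in[-\eta,\eta]$.

| $h$ | State | Action | $z_h(\theta)$ | Reward | Next state |
|---|---|---|---|---|---|
| 1 | $s_1$ | $j\in\{1,2\}$ | $\theta^{(j)}$ | $\bar r\cdot\mathrm{Ber}(\frac12+\Delta\mathbf 1\{j=j^\star\})$ | $(j,i)$, $i$ uniform on $[N]$ |
| 2 | $(j,i)$ | safe | $\theta$ | $0$ | Safe$(e,u)$, $e$ uniform, $u\sim\nu$ |
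| 2 | $(j,i)$ | risky | $\theta$ | $r_\circ$ | Risky$(e)$, $e$ uniform |
| 3 | Safe$(e,u)$ | stop | $x_0+u$ | $\sigma(x_0+u)-\sigma(x_0)$ | End |
| 3 | Safe$(e,u)$ or Risky$(e)$ | go | $x_0+e\theta$ | $r(e\tau)$ | Option$(e,u')$ with measure $\nu_{e\tau}(du')$; Fill$(e)$ with probability $1-p$ |
| 4 | End | stop | $x_0$ | $f_4(\tau)$ | |
| 4 | Fill$(e)$ | go | $x_2+\gamma e\theta$ | $f_4(\tau)$ | |
| 4 | Option$(e,u)$ | stop | $x_1+u$ | $f_4(\tau)$ | |
| 4 | Option$(e,u)$ | go | $x_1+e\theta$ | $f_4(\tau)$ | |

The column $z_h(\theta)$ defines the class. It depends neither on $K$ nor on the instance. Intermediate rewards are nonnegative, and all rewards are bounded by a constant depending only on $\sigma$.

The behavior policy is uniform at $s_1$ and at the states $(j^\star,i)$. It plays $\xi_i$ at $(\bar j,i)$. It plays stop at Safe states and at End, and go elsewhere.

### B.2 Proof of Theorem 3.2

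**Step 1: completeness.** At step 4, $r_4=f_4(\tau)\in\mathcal F_4$.

At step 3, the backup of $f_4(\theta)$ at a stop action is $\sigma(x_0+u)$. At a go action, (4) applied with $(e\theta,e\tau)$ gives $\sigma(x_0+e\lambda(\theta-\tau))$. Hence
$$\mathcal T_3f_4(\theta)=f_3(\lambda(\theta-\tau))\in\mathcal F_3.$$

At step 2, (5) shows that the backup of $f_3(t)$ equals $G(t)$ at safe and risky actions alike. Also $G(t)\in\sigma(\Theta_2)$.

At step 1, the backups of $f_2(\theta)$ at the two actions lie in $[\sigma(x_0),\sigma(x_0+2\bar u)]$. Every such pair belongs to $\mathcal F_1$.

**Step 2: coverage.** By Step 1, $Q_3^\star=f_3(0)$. Since $u>0$, stop is the only optimal action at Safe states. The function $Q_2^\star$ is constant, so $j^\star$ is the only optimal action at $s_1$.

Thus every optimal policy plays $j^\star$, then any action, then stop. Its occupancy ratios at the four steps are at most $2,4,1,1$. Hence $C^\star\le4$.

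**Step 3: the cost of the risky branch.** Let $\mathrm{gap}_h=V_h^\star-Q_h^\star\ge0$. For any policy $\pi$,
$$
v^\star-v^\pi=\sum_h\mathbb E_\pi[\mathrm{gap}_h]\ge\mathbb P_\pi(\text{Risky})\,L_\tau(\pi),
$$
where
$$
L_\tau(\pi)=\frac12\sum_{e}\int\mathbb E_{a\sim\pi_4}\big[\mathrm{gap}_4(\text{Option}(e,u),a)\big]\,\nu_{e\tau}(du).
$$
Fix $e$ and $|u|\le\eta/4$. For one value of $\tau$, stop has gap at least $\underline\sigma\eta/4$. For the other value, go does. Both measures $\nu_{e\tau}$ dominate $\alpha$ times Lebesgue measure. Therefore
$$
\frac12\sum_\tau L_\tau(\pi)\ge\frac12\cdot\frac{\alpha\eta}{2}\cdot\frac{\underline\sigma\eta}4=:L_0 .
$$

Draw $j^\star,\xi,\tau$ independently and uniformly. The behavior policy almost surely never plays go, so $\tau$ is independent of $(j^\star,\xi,\widehat\pi)$. For a fixed policy, the probability of reaching Risky does not depend on $\tau$. It follows that
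$$
\mathbb E[v^\star-v^{\widehat\pi}]\ge L_0\,\mathbb E\big[\mathbb P_{\widehat\pi}(\text{Risky})\big].\tag{6}
$$

**Step 4: the risky branch cannot be avoided.** Condition on $j^\star$, the data and the algorithm's randomness. At least $N-K\ge7N/8$ of the states $(\bar j,i)$ with $i\le N$ are unvisited, and their labels $\xi_i$ remain uniform. Averaging over these labels gives
$$
\mathbb E\big[\mathbb P_{\widehat\pi}(\text{Risky})\big]\ge\tfrac7{16}\,\mathbb E[\widehat\pi_1(\bar j\mid s_1)].
$$

Let $\mathbb P_0$ be the data law in which the first rewards are $\bar r\cdot\mathrm{Ber}(1/2)$ and the step-2 actions are independent, uniform and always safe. This law does not depend on $j^\star$.

Fix $j^\star$ and average over $\xi$. If no index $i$ repeats in the data, the step-2 actions are independent and uniform. So the data law is within total variation distance $K^2/(2N)+K\Delta=1/8$ of $\mathbb P_0$. Under $\mathbb P_0$, the mean of $\widehat\pi_1(\bar j\mid s_1)$, averaged over $j^\star$, is $1/2$. Hence $\mathbb E[\widehat\pi_1(\bar j\mid s_1)]\ge3/8$.

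By (6), the average suboptimality is at least $21L_0/128\ge L_0/8$. Some instance does at least as badly as the average. ∎

### B.3 Proof of Corollary 3.4

**Part 1.** Suboptimality never exceeds $\bar\sigma|I_0|$. Put $\zeta=L_0/(16\bar\sigma|I_0|K)$. This is at most $1/2$, because $L_0/8\le\bar\sigma|I_0|$. Let the behavior policy play the risky action at $(\bar j,i)$ with probability $\zeta$.

The data law changes by at most $K\zeta$ in total variation, so the average suboptimality is still at least $L_0/16$. The occupancy ratios at steps 3 and 4 are now at most $2$, so $C^\star\le4$. From the table, $\mathbb E_\mu[\phi_h\phi_h^\top]\succeq(p\zeta/2)\,\mathrm{Id}$ at every step. Uniform coverage therefore holds with $\kappa=\underline\sigma^2p\zeta/4$.

**Part 2.** Keep only the indices $i\le N$. Choose finite grids of mesh at most $\epsilon/\bar\sigma$ for the two ranges of $u$. The first grid contains $\bar u$, and the second contains $\pm\eta$ and $\pm\eta/4$. Round $u$ up on entering a Safe state and down on entering an Option state. Each backup changes by at most $\epsilon$.

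Rounding can only lower the optimal value of go at step 3, so stop remains uniquely optimal at Safe states. Safe actions at step 2 share one optimal value, which is at least that of the risky actions. Thus $j^\star$ remains uniquely optimal, and $C^\star\le4$.

Both rounded measures $\nu_{e\tau}$ dominate a common measure of mass $\alpha\eta/2$ on $[-\eta/4,\eta/4]$. Steps 3 and 4 apply unchanged. ∎

## C Backups under greedy policies

**Lemma C.1 (Convexity).** Let $\sigma$ be Bellman-convex, let $X,X'$ be random variables in $I_0$, and let $r\ge0$. Suppose $r+\mathbb E\sigma(X)=\sigma(x)$ and $r+\mathbb E\sigma(X')=\sigma(x')$. Then
$$\sigma'(x)(x'-x)\ge\mathbb E[\sigma'(X)(X'-X)].$$

*Proof.* For affine links this is an equality. Otherwise, put $Y=X'-X$, $X_t=X+tY$ and $g(t)=r+\mathbb E\sigma(X_t)$ for $t\in[0,1]$. The function $g$ is convex and at least $\sigma(\min I_0)$, so it stays in $J$. For $\chi=\sigma^{-1}\circ g$, the chain rule gives
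$$\sigma'(\chi)\chi''=g''-g'^2/\psi(g).$$
By Cauchy–Schwarz, then concavity and monotonicity of $\psi$,
$$g'^2\le\mathbb E[\sigma''(X_t)Y^2]\;\mathbb E\,\psi(\sigma(X_t))\le g''\psi(g).$$
So $\chi$ is convex, and $x'-x\ge\chi'(0)=g'(0)/\sigma'(x)$. ∎

In the next two lemmas, Assumption 2.1 holds and $h<H$. The policy $\pi$ is greedy at step $h+1$ for $\theta\in\Theta_{h+1}$.

**Lemma C.2 (Tangent backups).** For almost every $\theta$ there is a matrix $D$ such that, with $\bar z=\sigma^{-1}(\mathcal T_hf_{h+1}(\theta))$, for all $u$,
$$
\mathcal T_h^\pi\big[f_{h+1}(\theta)+\sigma'(z_{h+1}(\theta))\langle u,\phi_{h+1}\rangle\big]=\sigma(\bar z)+\sigma'(\bar z)\langle Du,\phi_h\rangle .\tag{7}
$$

*Proof.* By completeness, there is a unique $T(\theta)$ in the span of the features $\phi_h(s,a)$ with $\mathcal T_hf_{h+1}(\theta)=\sigma(z_h(T(\theta)))$. Choose finitely many pairs $(s,a)$ whose features form a basis of this span. At each of them, $\sigma^{-1}(\mathcal T_hf_{h+1}(\theta))$ is Lipschitz in $\theta$. Hence $T$ is Lipschitz. By Rademacher's theorem, it has a derivative $D$ at almost every interior point $\theta$.

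Fix such a point and any pair $(s,a)$. The function
$$\theta'\mapsto\big(\mathcal T_hf_{h+1}(\theta')-\mathcal T_h^\pi f_{h+1}(\theta')\big)(s,a)$$
is nonnegative, vanishes at $\theta$, and is differentiable there. Its gradient at $\theta$ is therefore zero. The equality of values and gradients is (7). ∎

**Lemma C.3 (Analytic continuation).** In case (F), almost every $\theta$ has the following property. For each $w\in W_{h+1}$, there is $w'\in W_h$ with $\mathcal T_h^\pi\sigma(z_{h+1}(w))=\sigma(z_h(w'))$.

*Proof.* The greedy policy is determined by the signs of finitely many affine functions of $\theta$. It is thus constant near almost every interior point $\theta$. Fix such a point.

The set $W_{h+1}$ is convex and contains $\Theta_{h+1}$. So $w_t=\theta+t(w-\theta)$ lies in $W_{h+1}$ for $t\in[0,1]$. Choose $\theta'\in\Theta_{h+1}$ with $z_{h+1}(w_t)\le z_{h+1}(\theta')$. Then
$$
\sigma(\min I_0)\le\mathcal T_h^\pi\sigma(z_{h+1}(w_t))\le\mathcal T_hf_{h+1}(\theta')\in\mathcal F_h.\tag{8}
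$$
Hence $Z_t=\sigma^{-1}(\mathcal T_h^\pi\sigma(z_{h+1}(w_t)))$ is well defined and real-analytic in $t\in[0,1]$.

For small $t$, the point $w_t$ lies in $\Theta_{h+1}$ and has greedy policy $\pi$. Completeness then puts $Z_t-b_h$ in the linear space $\{\langle v,\phi_h\rangle:v\in\mathbb R^{d_h}\}$. Any linear functional that vanishes on this space vanishes on $Z_t-b_h$ for small $t$, and by analyticity for all $t$. Thus $Z_1=z_h(w')$ for some $w'$, and (8) gives $w'\in W_h$. ∎

## D Proof of Theorem 4.1

Almost surely, $\Xi$ is dense and the components of all its members satisfy Lemma C.2 in case (C), or Lemma C.3 in case (F). We work on this event and on the event of Lemma E.1.

For a critic $q$ for $\theta$, write $m_h=q_h-\mathcal T_h^{\pi^\theta}q_{h+1}$. We identify a function with its vector of values on the step-$h$ data when applying $\|\cdot\|_2$ or $\mathrm{Proj}_h$. Lemma E.1 states that
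$$
\big|\mathcal E_h(q,\theta)-\|\mathrm{Proj}_hm_h\|_2\big|\le\beta_0.\tag{9}
$$
If $x=\langle v,\phi_h\rangle$ and $\omega\ge\underline\sigma$ pointwise, then $\underline\sigma\|x\|_2^2\le\langle\omega x,x\rangle=\langle\mathrm{Proj}_h(\omega x),x\rangle$. Hence
$$
\underline\sigma\|x\|_2\le\|\mathrm{Proj}_h(\omega x)\|_2.\tag{10}
$$
For a given $\theta$, abbreviate $z_h=z_h(\theta_h)$ and $\bar z_h=\sigma^{-1}(\mathcal T_hf_{h+1}(\theta_{h+1}))$, with $\bar z_H=\sigma^{-1}(r_H)$.

### D.1 The lower confidence bounds are valid

We show that $\mathrm{LCB}(\theta)\le v^\pi$ for $\theta\in\Xi_0$ and $\pi=\pi^\theta$.

In case (F), Lemma C.3 and backward induction show that $Q^\pi$ is a critic. It has $m_h=0$, so it passes the test by (9). This proves the claim.

In case (C), let $D_h$ be the matrix in (7) at $\theta_{h+1}$. Define vectors $u_h$, backward in $h$, so that $\widehat z_h:=z_h+\langle u_h,\phi_h\rangle$ satisfies
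$$\widehat z_H=\bar z_H,\qquad\widehat z_h=\bar z_h+\langle D_hu_{h+1},\phi_h\rangle .$$
This is possible because $\bar z_h-z_h$ is linear in $\phi_h$. Put $q_h=\sigma(z_h)+\sigma'(z_h)(\widehat z_h-z_h)$. Write $P_h^\pi$ for the expectation over the next state and its action under $\pi$. By (7), for $h<H$,
$$
\sigma'(\bar z_h)(\widehat z_h-\bar z_h)=P_h^\pi\big[\sigma'(z_{h+1})(\widehat z_{h+1}-z_{h+1})\big].\tag{11}
$$

**Step 1: $q$ is a critic.** We have $P_h^\pi\sigma'(z_{h+1})\le\rho\,\sigma'(\bar z_h)$. This is immediate when $\rho=\bar\sigma/\underline\sigma$. When $\sigma'\circ\sigma^{-1}$ is concave, it follows from Jensen's inequality, since that function is nondecreasing and $r_h\ge0$. Thus (11) gives
$$\|\widehat z_h-z_h\|_\infty\le|I_0|+\rho\|\widehat z_{h+1}-z_{h+1}\|_\infty .$$
Since $\|\widehat z_H-z_H\|_\infty\le|I_0|$, all these norms are at most $M$.

**Step 2: $q\le Q^\pi$.** Let $z^\pi_h=\sigma^{-1}(Q_h^\pi)$, which takes values in $I_0$. We show $\widehat z_h\le z_h^\pi$ by backward induction. Equality holds at $h=H$. For $h<H$, Lemma C.1, the induction hypothesis and (11) give
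$$
\sigma'(\bar z_h)(z_h^\pi-\bar z_h)\ge P_h^\pi\big[\sigma'(z_{h+1})(z^\pi_{h+1}-z_{h+1})\big]\ge\sigma'(\bar z_h)(\widehat z_h-\bar z_h).
$$
Convexity of $\sigma$ now yields $q_h\le\sigma(z_h)+\sigma'(z_h)(z_h^\pi-z_h)\le Q_h^\pi$.

**Step 3: $q$ passes the test.** By (7), $\mathcal T^\pi_hq_{h+1}=\sigma(\bar z_h)+\sigma'(\bar z_h)(\widehat z_h-\bar z_h)$. This also holds at $h=H$. Therefore
$$
m_h=\int_{\bar z_h}^{z_h}\sigma''(t)(\widehat z_h-t)\,dt,\qquad |m_h|\le2\bar\sigma_2M\,|z_h-\bar z_h| .
$$
The residual of the critic $f(\theta)$ is $\sigma(z_h)-\sigma(\bar z_h)=\omega(z_h-\bar z_h)$, with $\omega\ge\underline\sigma$. Since $\theta\in\Xi_0$, (9) and (10) give $\|z_h-\bar z_h\|_2\le3\beta_0/\underline\sigma$. Applying (9) once more,
$$\mathcal E_h(q,\theta)\le\beta_0+6\bar\sigma_2M\beta_0/\underline\sigma\le\beta.$$
The three steps show that $\mathrm{LCB}(\theta)\le q_1(s_1,\pi_1(s_1))\le v^\pi$.

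### D.2 The lower confidence bounds are tight near $\theta^\star$

Take $\theta^n\in\Xi$ with $\theta^n\to\theta^\star$, and put $\pi^n=\pi^{\theta^n}$. The data are fixed. Below, $o(1)$ refers to $n\to\infty$ and is uniform over critics and state-action pairs.

**Step 1: $\theta^n\in\Xi_0$ for large $n$.** The operator $\mathcal T_h$ is nonexpansive in sup norm, so $\|z_h-\bar z_h\|_\infty=o(1)$ at $\theta^n$. By (9), $\mathcal E_h(f(\theta^n),\theta^n)\le\beta_0+o(1)$.

**Step 2: the residuals are bounded by the leverage.** For every critic $q$ for $\theta^n$,
$$m_h=\omega x+o(1),\qquad x=\langle v,\phi_h\rangle\text{ for some }v,\qquad\underline\sigma\le\omega\le\bar\sigma .$$
In case (F), this follows from Lemma C.3 and the mean value theorem, with no error term. In case (C), let $u_h$ be the vectors defining $q$. Then (7) gives the claim with $\omega=\sigma'(\bar z_h)$ and $v=u_h-D_hu_{h+1}$. The error is at most $(\bar\sigma+\bar\sigma_2M)\|z_h-\bar z_h\|_\infty$. At $h=H$, use $r_H\in\mathcal F_H$ in both cases, with $v=u_H$ in case (C).

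Suppose $q$ passes the test. By (9) and (10), $\|x\|_2\le(\beta+\beta_0)/\underline\sigma+o(1)$. Critics and rewards are bounded, so $\|x\|_\infty\lesssim\Lambda+o(1)$. By Cauchy–Schwarz,
$$x(s,a)^2\le\ell_h(s,a)\big(\|x\|_2^2+x(s,a)^2\big).$$
Hence $|m_h|\le\beta_1\sqrt{\ell_h}+o(1)$, for some $\beta_1\lesssim\Lambda^2\sqrt{d\iota}$. The telescoping identity $q_1(s_1,\pi_1^n(s_1))-v^{\pi^n}=\sum_h\mathbb E_{\pi^n}[m_h]$ gives
$$
\mathrm{LCB}(\theta^n)\ge v^{\pi^n}-\beta_1\sum_h\mathbb E_{\pi^n}\sqrt{\ell_h}-o(1).\tag{12}
$$

**Step 3: passing to optimal policies.** Every action of $\pi^n$ has gap at most
$$\epsilon_n:=2\max_h\|f_h(\theta_h^n)-Q_h^\star\|_\infty\to0.$$
Define $\widetilde\pi^n\in\Pi^\star$ by replacing each action of $\pi^n$ that has positive gap with the first optimal action.

The trajectories of the two policies can be coupled to agree unless $\pi^n$ takes an action with gap in $(0,\epsilon_n]$. The probability of this event is at most $A^H$ times its probability under the uniform policy. That probability tends to zero by continuity of measure. So we may replace $\pi^n$ by $\widetilde\pi^n$ in (12), at cost $o(1)$. Letting $n\to\infty$,
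$$
\sup_{\theta\in\Xi_0}\mathrm{LCB}(\theta)\ge v^\star-\beta_1\sup_{\pi\in\Pi^\star}\sum_h\mathbb E_\pi\sqrt{\ell_h}.
$$
Together with Appendix D.1 and line 4 of the algorithm, this proves the first bound.

### D.3 The bound in expectation

For every $\pi\in\Pi^\star$, we have $\mathbb E_\pi\sqrt{\ell_h}\le\sqrt{C^\star\,\mathbb E_\mu\ell_h}$. A fresh draw from $d_h^\mu$ is exchangeable with the $K$ observed pairs, and the leverages of these $K+1$ points sum to at most $d$. Hence the mean of $\mathbb E_\mu\ell_h$ over the data is at most $d/(K+1)$. The failure event contributes at most $\delta\bar\sigma|I_0|$. Jensen's inequality gives the second bound. ∎

## E Auxiliary lemmas

**Lemma E.1 (Uniform concentration).** There is a positive $\beta_0\lesssim\Lambda\sqrt{d\iota}$ such that, with probability at least $1-\delta$, (9) holds for all $h$, all $\theta\in\Xi$ and all critics for $\theta$.

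*Proof.* Let $B=R+\max_{I_0}|\sigma|+\bar\sigma M$, so that $B\lesssim\Lambda$. Fix $h$, and condition on $\Xi$ and on the pairs $(s_h^k,a_h^k)$. The outcomes $o_k=(r_h^k,s_{h+1}^k)$ are then independent. Consider the targets
$$y(r,s')=r+q_{h+1}(s',\pi^\theta_{h+1}(s')),$$
which satisfy $|y|\le B$. Writing $y(o)=(y(o_k))_k$, it suffices to bound
$$Z=\sup_y\|\mathrm{Proj}_h(y(o)-\mathbb Ey(o))\|_2 .$$
This supremum is measurable, because $\Xi$ is countable and the critic sets are separable in sup norm.

*Covering.* On $K$ given states, the greedy actions are determined by the signs of at most $n=KA(A-1)/2$ affine functions on $\mathbb R^{d_{h+1}}$. These have at most $\sum_{i\le d}2^i\binom ni\le(KA^2)^d$ sign patterns.

A critic is a Lipschitz function of $z_{h+1}(w)$ in case (F), and of $z_{h+1}(\theta_{h+1})$ and $\langle u,\phi_{h+1}\rangle$ in case (C). The Lipschitz constants are at most $\bar\sigma+\bar\sigma_2M$ in $z_{h+1}$ and $\bar\sigma$ in $\langle u,\phi_{h+1}\rangle$. These arguments range over sets of dimension at most $d$, with sup-norm diameters at most $|I_0|$ and $2M$ respectively.

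The volume bound therefore gives a sup-norm net of the critics, at scale $B/\sqrt K$, of size $(cK)^{d}$ with $c\lesssim1$. So for every $o$, the vectors $y(o)$ have a Euclidean $B$-net, with entries bounded by $B$, of size at most $N_0=(cK^2A^2)^d$.

*Concentration.* Let $\varepsilon_k$ be independent random signs. By symmetrization, for $t>0$,
$$\mathbb Ee^{tZ}\le\mathbb E\exp\Big(2t\sup_y\big\|\mathrm{Proj}_h(\varepsilon_ky(o_k))_k\big\|_2\Big).$$
Take a $1/2$-net $U$ of the unit sphere in the range of $\mathrm{Proj}_h$, with $|U|\le5^d$. (If that range is zero, then $Z=0$.) The supremum is at most $B+2\max\sum_k\varepsilon_ke_ky_k$, where the maximum is over $e\in U$ and the vectors $y$ in the net. Given $o$, each sum is sub-Gaussian with variance proxy $B^2$. Hence
$$\mathbb Ee^{tZ}\le5^dN_0\exp(2tB+8t^2B^2).$$
Chernoff's bound and a union bound over $h$ prove the lemma with $\beta_0=2B+6B\sqrt{\log(5^dN_0H/\delta)}$. ∎

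**Lemma E.2 (Shape of Bellman-convex links).** Let $\sigma$ be Bellman-convex. If $I$ is unbounded above, then $\sigma'\circ\sigma^{-1}$ is concave. If $I=\mathbb R$, then $\sigma$ is affine or equals $a+be^{cz}$ with $b,c>0$.

*Proof.* Assume that $\sigma$ is not affine. The function $\Gamma=\sigma'/\sigma''=(\psi\circ\sigma)/\sigma'$ is locally Lipschitz. Almost everywhere its derivative is $\psi'\circ\sigma-1$, which is nonincreasing. So $\Gamma$ is concave and positive.

If $I$ is unbounded above, $\Gamma$ must be nondecreasing. Then $(\sigma'\circ\sigma^{-1})'=1/(\Gamma\circ\sigma^{-1})$ is nonincreasing, which proves the first claim. If $I=\mathbb R$, then $\Gamma$ must be constant, and solving $\sigma''=\sigma'/\Gamma$ proves the second. ∎

The link $a+be^{cz}$ has $\psi(y)=y-a$, so it is Bellman-convex. Corollary 3.3 now follows from Theorem 3.1 and Lemma E.2.
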